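\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bX{\mathbf{X}}
\def\Diag{\textup{Diag}}
\def\trace{\textup{Tr}}
\def\Var{\textup{Var}}
\def\Null{\textup{Null}}

\begin{document}

\title[No square-root barrier in low-rank matrix recovery]{No Square-Root Barrier for the\\ Juditsky--Nemirovski Condition\\ in Low-rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Low-rank matrix recovery asks for an $m\times n$ matrix of small rank, $m\le n$, from $p$ linear measurements. Nuclear norm minimization recovers all matrices of rank at most $s$ precisely when the $G$-number $\hat\gamma_s$ of the measurement map is less than $1/2$. Kong, Tun\c{c}el and Xiu bounded $\hat\gamma_s$ by a quantity $\Gamma_s$ that applies the linear programming bound of Juditsky and Nemirovski in every pair of singular bases. For vectors, that bound cannot certify sparsity beyond order $\sqrt p$, and the known guarantee for $\Gamma_s$ likewise takes order $s^2n$ measurements. We show that $\Gamma_s$ has no such barrier: a Gaussian map satisfies $\Gamma_s<1/2$ with the optimal order $sn$ of measurements. If $sn\ll p\ll mn$, then $\Gamma_s/\hat\gamma_s\le\sqrt2+o(1)$, and the ratio tends to $1$ when $m=o(n)$. If $p\ge m(n+1)/2$, then $\Gamma_s=\hat\gamma_s$ for almost every map. We also locate the barrier: it appears when a single linear certificate has to serve more than $p$ rank-one matrices. Finally, we show that the restricted isometry property does not suffice to remove it.
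\end{abstract}

\maketitle

\section{Introduction}

Let $\A:\R^{m\times n}\to\R^p$ be a linear transformation, where $m\le n$. In \emph{low-rank matrix recovery (LMR)} one observes $b=\A W$ for an unknown matrix $W$ of small rank. The standard convex method for finding $W$ is \emph{nuclear norm minimization (NNM)} \cite{FHB,RFP}:
\begin{equation}\label{nnm}
\min\ \|X\|_*\quad\text{s.t.}\quad \A X=b.
\end{equation}
Its counterpart for vectors is $\ell_1$-minimization in \emph{sparse signal recovery (SSR)}. The transformation $\A$ is called \emph{$s$-good} if \eqref{nnm} has the unique solution $W$ whenever $W$ has rank at most $s$. This requires $p\ge sn$, because $\A$ must be injective on the matrices supported on $s$ given rows. Gaussian transformations are $s$-good with $p=O(sn)$; see \cite{CP,KKRT,OH}.

For SSR, Juditsky and Nemirovski \cite{JN} gave a sufficient condition $\alpha_s(A)<1/2$ for $s$-goodness of a sensing matrix $A$. It asks for a matrix $B$ such that all columns of $I-B^TA$ are small. They also found its limit. Unless $A$ is nearly square, the condition fails for $s>2\sqrt{2p}$, whatever the entries of $A$ are. We call this the \emph{square-root barrier}.

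Kong, Tun\c{c}el and Xiu \cite{KTX} carried the theory over to LMR. They showed that $\A$ is $s$-good if and only if its $G$-number $\hat\gamma_s(\A)$ is less than $1/2$. They then introduced an upper bound $\Gamma_s(\A)$ on $\hat\gamma_s(\A)$ by applying the construction of \cite{JN} to each of the maps $x\mapsto\A(U\Diag(x)V^T)$. By their Theorem 6.2, the restricted isometry property (RIP) of order $k$ gives $\Gamma_s(\A)<1/2$ for $s$ up to order $\sqrt k$. For a Gaussian transformation this takes order $s^2n$ measurements. Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} later studied a condition with one linear certificate for all matrices, and proved a severe limit for one of its tractable relaxations. We know of no better guarantee than order $s^2n$ for conditions of this kind.

These results suggest that the barrier passes from vectors to matrices along with the rest of the theory. We ask whether it does, that is, how far $\Gamma_s$ really is from $\hat\gamma_s$. The answer is that the two are typically very close. Put
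\begin{equation}\label{omega}
\omega:=(m^{1/3}+n^{1/3})^{3/2}\le\sqrt2\,(\sqrt m+\sqrt n).
\end{equation}
Our main result, Theorem \ref{main}, states that a Gaussian transformation satisfies
\[
\Gamma_s(\A)\le\frac{\omega\sqrt s}{\sqrt p-3m^{1/3}n^{1/6}-\vartheta}\qquad\text{for all }s
\]
with probability at least $1-e^{-\vartheta^2/2}$, provided that the denominator is positive. Hence $O(sn)$ measurements suffice for $\Gamma_s(\A)<1/2$. This is a statement about the strength of the condition. Evaluating $\Gamma_s$ still involves a supremum over $(U,V)$, and we do not claim a polynomial-time test.

Section 2 contains the definitions and the Gaussian tools. In Section 3 we prove the main result. In Section 4 we compare $\Gamma_s$ with $\hat\gamma_s$, first for few and then for many measurements. In Section 5 we let one certificate serve $t$ arbitrary rank-one matrices, and show that the barrier sets in as $t$ passes $p$. The proof uses a deviation inequality for the nuclear norm which may be of independent interest. In Section 6 we show that RIP alone cannot give these results.

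Throughout, $s\in\{1,\dots,m\}$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, $\|X\|_{s,*}$ for the sum of the $s$ largest singular values, and $\|X\|_{2,1}$ for the sum of the Euclidean norms of the rows. For a vector $x$, $\|x\|_{s,1}$ is the sum of the $s$ largest absolute values of its entries (all of them, if there are fewer than $s$). An \emph{atom} is a matrix $uv^T$ with unit vectors $u\in\R^m$, $v\in\R^n$. When convenient we identify $\R^{m\times n}$ with $\R^{mn}$ and $\A$ with a $p\times mn$ matrix. A vector, matrix or transformation is called \emph{Gaussian} if its entries are independent standard normal variables. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Preliminaries}

\subsection{Definitions}
The $G$-number of $\A$ is
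\[
\hat\gamma_s(\A)=\max\{\|X\|_{s,*}:\ \A X=0,\ \|X\|_*\le1\}.
\]
By \cite[Theorem 2.7]{KTX}, it is also the least $\gamma$ with the following property: for every $W$ with $s$ nonzero singular values, all equal to $1$, some $y\in\R^p$ satisfies $\|\A^*y-W\|\le\gamma$.

A \emph{frame} is a pair of matrices $U=[u_1,\dots,u_m]\in\R^{m\times m}$ and $V=[v_1,\dots,v_m]\in\R^{n\times m}$ with orthonormal columns. The \emph{slice} of $\A$ at this frame is
\[
A_{U,V}:=[\A(u_1v_1^T),\dots,\A(u_mv_m^T)]\in\R^{p\times m}.
\]
Slices also underlie the translation principle of Oymak, Mohan, Fazel and Hassibi \cite{OMFH}.

\begin{Definition}\label{defG}
For $A\in\R^{p\times m}$ and $\beta\in[0,+\infty]$, let
\[
\alpha_s(A,\beta):=\min_{B\in\R^{p\times m}}\Big\{\max_i\|(I-B^TA)e_i\|_{s,1}:\ \|Be_j\|_2\le\beta\text{ for all }j\Big\}
\]
be the bound of \cite{JN}. We set
\[
\Gamma_s(\A,\beta):=\sup_{(U,V)}\alpha_s(A_{U,V},\beta),\qquad \Gamma_s(\A):=\Gamma_s(\A,+\infty).
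\]
\end{Definition}

In \cite[Definition 5.2]{KTX} the minimum over $B$ is printed outside the maximum over frames. Read literally, that quantity always equals $1$. Indeed, $A_{-U,V}=-A_{U,V}$, the vectors $(I\pm B^TA_{U,V})e_i$ average to $e_i$, and $B=0$ gives the value $1$. So $B$ must be allowed to depend on the frame. With the order of Definition \ref{defG}, the relations $\Gamma_1=\hat\gamma_1$ and $\Gamma_s\le s\Gamma_1$ used in \cite{KTX} follow from \cite[(4.28), (4.30)]{JN}, slice by slice.

The next quantity measures how many atoms one certificate can serve.

\begin{Definition}
For an integer $t\ge1$, let
\[
\Lambda_s^t(\A):=\sup_{Z_1,\dots,Z_t}\ \inf_{\B}\ \max_{1\le i\le t}\|Z_i-\B^*\A Z_i\|_{s,*},
\]
where $Z_1,\dots,Z_t$ are arbitrary atoms and $\B:\R^{m\times n}\to\R^p$ is linear.
\end{Definition}

Clearly $\Lambda_s^t(\A)$ is nondecreasing in $t$, and the choice $\B=0$ shows that it is at most $1$.

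\begin{Proposition}\label{chain}
For every $\A$, we have $\hat\gamma_s(\A)\le\Gamma_s(\A)\le\Lambda_s^m(\A)$.
\end{Proposition}
\noindent\textbf{Proof.} If $X=U\Diag(x)V^T$ and $\A X=0$, then $x=(I-B^TA_{U,V})x$ for every $B$. Hence $\|x\|_{s,1}\le\Gamma_s(\A)\|x\|_1$, which is the first inequality. For the second, take $Z_i=u_iv_i^T$, and let $B$ be the slice of $\B$ at $(U,V)$. Then $(I-B^TA_{U,V})e_i$ is the diagonal of $U^T(Z_i-\B^*\A Z_i)V$, so its $\|\cdot\|_{s,1}$-norm is at most $\|Z_i-\B^*\A Z_i\|_{s,*}$. \qed

\medskip
For lower bounds we use the elementary inequality
\begin{equation}\label{elem}
\|x\|_{s,1}\ge\min\{1,s/\sqrt\ell\,\}\,\|x\|_2,\qquad x\in\R^\ell.
\end{equation}
It is obvious for $s\ge\ell$. For $s<\ell$, let $\|x\|_{s,1}=1$ and let $a\le1/s$ be the $s$th largest absolute value of an entry. Then $x=x'+x''$ with $\|x'\|_1=1-sa$ and $\|x''\|_\infty\le a$. Thus $\|x\|_2\le1-sa+\sqrt\ell\,a\le\max\{1,\sqrt\ell/s\}$.

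\subsection{Gaussian tools}
For a bounded set $T$ in a Euclidean space, let $w(T):=\E\sup_{x\in T}\langle g,x\rangle$ with $g$ Gaussian. The following facts are standard; see, e.g., \cite{Led,Ver}.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\Var f(g)\le1$, and each tail of $f(g)-\E f(g)$ beyond $\vartheta\ge0$ has probability at most $e^{-\vartheta^2/2}$.
\item[(G2)] A Gaussian $p\times k$ matrix $G$ with $p\ge k$ satisfies $\E\sigma_k(G)\ge\sqrt p-\sqrt k$.
\item[(G3)] (Talagrand's comparison inequality.) Let $0\in T$, and let $(\xi_x)_{x\in T}$ be a centered process with continuous paths and $\xi_0=0$. If $\E e^{\lambda(\xi_x-\xi_y)}\le e^{\lambda^2\|x-y\|_2^2/2}$ for all $x,y\in T$ and $\lambda\in\R$, then $\E\sup_{x\in T}|\xi_x|\le Cw(T)$.
\end{itemize}

We also need Gordon's min-max comparison \cite{Go85} in a form that allows nonzero means. We include the short interpolation proof, which follows Chatterjee's proof of the Sudakov--Fernique inequality \cite{Cha}.

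\begin{Lemma}\label{gordon}
Let $(\xi_{ij})$ and $(\eta_{ij})$ be finite, jointly normal families with $\E\xi_{ij}=\E\eta_{ij}$. Suppose that
\[
\Var(\xi_{ij}-\xi_{i'j'})\le\Var(\eta_{ij}-\eta_{i'j'})
\]
for all indices, with equality when $i=i'$. Then $\E\min_i\max_j\xi_{ij}\ge\E\min_i\max_j\eta_{ij}$.
\end{Lemma}
\noindent\textbf{Proof.} The function $F(x):=-\lambda^{-1}\log\sum_i\big(\sum_je^{\lambda x_{ij}}\big)^{-1}$ tends uniformly to $\min_i\max_jx_{ij}$ as $\lambda\to\infty$. Adding a constant to all $x_{ij}$ adds the same constant to $F$, so the rows of its Hessian sum to zero. Take $\xi$ and $\eta$ independent, with common mean $\mu$, and put $\zeta_\theta:=\mu+\sqrt\theta(\xi-\mu)+\sqrt{1-\theta}(\eta-\mu)$. Gaussian integration by parts gives
\[
\frac{d}{d\theta}\E F(\zeta_\theta)=\frac14\sum_{a,b}\big[\Var(\eta_a-\eta_b)-\Var(\xi_a-\xi_b)\big]\,\E\,\partial_a\partial_bF(\zeta_\theta),
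\]
where $a=(i,j)$ and $b=(i',j')$. The terms with $i=i'$ vanish. For $i\ne i'$ we have $\partial_a\partial_bF=\lambda\,\partial_aF\,\partial_bF\ge0$. Hence $\E F(\xi)\ge\E F(\eta)$. \qed

\medskip
We apply the lemma to affine functions of a finite-dimensional Gaussian vector whose coefficients depend continuously on indices in compact sets. It extends to this case by approximation with finite nets.

\section{$\Gamma_s$ for Gaussian transformations}

The $G$-number concerns one null vector of a slice at a time. The dual of the problem defining $\alpha_s$ concerns a matrix $M$ whose columns are all null vectors of the same slice. So we need a lower bound on $\|A_{U,V}M\|_*$, uniformly in $U$, $V$ and $M$. The usual application of Gordon's comparison treats only one column. The next lemma lets us treat many, and it uses the orthogonality of the left and of the right singular vectors.

\begin{Lemma}\label{frames}
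Let $(U,V)$ and $(U',V')$ be frames, and put $N_{ij}:=\langle u_i,u_j'\rangle\langle v_i,v_j'\rangle$. Let $M,M'\in\R^{m\times m}$ have rows of Euclidean norms $x_i$ and $x_i'$, respectively. Then, for every $\tau>0$,
\[
2\|M^T(I-N)M'\|_*\le(1+\tau)\sum_i\|x_iu_i-x_i'u_i'\|_2^2+(1+\tau^{-1})\sum_i\|x_iv_i-x_i'v_i'\|_2^2.
\]
\end{Lemma}
\noindent\textbf{Proof.} Denote the two sums on the right by $D_U$ and $D_V$. Put $a_{ij}:=\langle u_i,u_j'\rangle$ and $b_{ij}:=\langle v_i,v_j'\rangle$. Expanding the product into rank-one terms, we get
\[
\|M^T(I-N)M'\|_*\le\sum_ix_ix_i'(1-a_{ii}b_{ii})+\sum_{i\ne j}|x_ia_{ij}|\,|x_j'b_{ij}|.
\]
For $a,b\le1$ we have $1-ab\le(1-a)+(1-b)$. Moreover, $2x_ix_i'(1-a_{ii})\le\|x_iu_i-x_i'u_i'\|_2^2$, and similarly for $b_{ii}$. So twice the first sum is at most $D_U+D_V$.

For $i\ne j$, orthogonality gives
\[
x_ia_{ij}=\langle x_iu_i-x_i'u_i',\,u_j'\rangle,\qquad x_j'b_{ij}=\langle v_i,\,x_j'v_j'-x_jv_j\rangle.
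\]
By Bessel's inequality, $\sum_{i\ne j}(x_ia_{ij})^2\le D_U$ and $\sum_{i\ne j}(x_j'b_{ij})^2\le D_V$. So twice the second sum is at most $\tau D_U+\tau^{-1}D_V$. \qed

\begin{Theorem}\label{key}
Let $\A$ be Gaussian, let $\vartheta\ge0$, and suppose that
\[
\kappa:=\sqrt p-3m^{1/3}n^{1/6}-\vartheta>0.
\]
Then, with probability at least $1-e^{-\vartheta^2/2}$,
\begin{equation}\label{keyineq}
\kappa\|M\|_*\le\|A_{U,V}M\|_*+\omega\|M\|_{2,1}
\end{equation}
for all frames $(U,V)$ and all $M\in\R^{m\times m}$.
\end{Theorem}
\noindent\textbf{Proof.} Put $\tau:=(n/m)^{1/3}\ge1$, so that $\sqrt{(1+\tau)m}+\sqrt{(1+\tau^{-1})n}=\omega$. In Lemma \ref{gordon}, we take the minimum over the triples $(U,V,M)$ with $\|M\|_*=1$, and the maximum over $Y\in\R^{p\times m}$ with $\|Y\|\le1$. Let $x_i$ be the row norms of $M$. Let $G\in\R^{p\times m}$, $g_i\in\R^m$ and $h_i\in\R^n$ be independent and Gaussian. Define
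\begin{align*}
\xi&:=\langle Y,A_{U,V}M\rangle+\omega\|M\|_{2,1},\\
\eta&:=\langle Y,GM\rangle+\sum_ix_i\Big(\sqrt{1+\tau}\,\langle g_i,u_i\rangle+\sqrt{1+\tau^{-1}}\,\langle h_i,v_i\rangle\Big)+\omega\|M\|_{2,1}.
\end{align*}
These processes have the same mean.

We compare their increments. Let $Z\in\R^{mn\times m}$ have the columns $u_iv_i^T$, so that $\langle Y,A_{U,V}M\rangle=\langle\A,YM^TZ^T\rangle$. Marking a second choice of indices by primes, we have $Z^TZ=Z'^TZ'=I$ and $Z^TZ'=N$. Therefore
\begin{align*}
\Var(\xi-\xi')&=\|YM^T-Y'M'^T\|_F^2+2\,\trace\big(YM^T(I-N)M'Y'^T\big)\\
&\le\|YM^T-Y'M'^T\|_F^2+2\|M^T(I-N)M'\|_*\\
&\le\Var(\eta-\eta'),
\end{align*}
where the last step is Lemma \ref{frames}. If $(U,V,M)=(U',V',M')$, then both variances equal $\|(Y-Y')M^T\|_F^2$. Thus Lemma \ref{gordon} applies.

Next we bound $\min\max\eta$ from below. Put $\zeta_i:=\sqrt{1+\tau}\,\|g_i\|_2+\sqrt{1+\tau^{-1}}\,\|h_i\|_2$. Then $\E\zeta_i\le\omega$, and $\Var\,\zeta_i\le2+\tau+\tau^{-1}\le4\tau$ by (G1). Note that $p>m$ because $\kappa>0$, and that $\|x\|_2=\|M\|_F\le1$. Hence
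\[
\max_Y\eta\ \ge\ \|GM\|_*-\sum_ix_i(\zeta_i-\E\zeta_i)\ \ge\ \sigma_m(G)-\|\zeta-\E\zeta\|_2.
\]
Let $f(\A):=\min\max\xi$. This is the minimum of the right-hand side of \eqref{keyineq} over all frames and all $M$ with $\|M\|_*=1$. By Lemma \ref{gordon} and (G2),
\[
\E f(\A)\ge\sqrt p-\sqrt m-2\sqrt{m\tau}\ge\sqrt p-3m^{1/3}n^{1/6}.
\]
Since $\|YM^TZ^T\|_F\le1$, the function $f$ is $1$-Lipschitz. By (G1), $f(\A)\ge\kappa$ with the stated probability, and \eqref{keyineq} follows by homogeneity. \qed

\medskip
Duality now turns \eqref{keyineq} into a certificate for each slice.

\begin{Theorem}\label{main}
Under the assumptions of Theorem \ref{key}, the following holds with probability at least $1-e^{-\vartheta^2/2}$. For every frame $(U,V)$ there is $B\in\R^{p\times m}$ with
\[
\|B\|\le\frac1\kappa\qquad\text{and}\qquad\max_i\|(I-B^TA_{U,V})e_i\|_2\le\frac\omega\kappa.
\]
Consequently, $\Gamma_s(\A)\le\Gamma_s(\A,1/\kappa)\le\omega\sqrt s/\kappa$ for all $s$. In particular, $\Gamma_s(\A)<1/2$ whenever
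\begin{equation}\label{count}
\sqrt p>2\omega\sqrt s+3m^{1/3}n^{1/6}+\vartheta.
\end{equation}
\end{Theorem}
\noindent\textbf{Proof.} Assume \eqref{keyineq}, and write $A:=A_{U,V}$. For every $S\in\R^{m\times m}$ we have $\max_i\|Se_i\|_2=\max\{\trace(SM):\|M\|_{2,1}\le1\}$. By the minimax theorem,
\begin{align*}
\min_{\|B\|\le1/\kappa}\max_i\|(I-B^TA)e_i\|_2
&=\max_{\|M\|_{2,1}\le1}\ \min_{\|B\|\le1/\kappa}\big[\trace M-\langle B,AM\rangle\big]\\
&=\max_{\|M\|_{2,1}\le1}\big[\trace M-\kappa^{-1}\|AM\|_*\big].
\end{align*}
As $\trace M\le\|M\|_*$, this is at most $\omega/\kappa$. The remaining statements follow from $\|Be_j\|_2\le\|B\|$ and $\|x\|_{s,1}\le\sqrt s\|x\|_2$. \qed

\medskip
Note that one matrix $B$ serves all $s$, and that $\|B\|$ is of order $1/\sqrt p$ when $\kappa\ge\sqrt p/2$. This is the natural scale for a Gaussian $\A$, so the gain does not come from an ill-conditioned certificate.

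We compare \eqref{count} with earlier counts, taking $\vartheta=o(\sqrt n)$. For $m=o(n)$ it reads $p\ge(4+o(1))sn$. For $m=n$ and $s\to\infty$ it reads $p\ge(32+o(1))sn$. The count obtained from \cite[Theorem 6.2]{KTX} has order $s^2n$. For $s$-goodness itself, Gordon's escape theorem \cite{Go88} gives about $4s(\sqrt m+\sqrt n)^2$ when $s\ll m$; compare \cite{OH,KKRT}. So the stronger property $\Gamma_s<1/2$ costs asymptotically at most twice this number, and no more than this number for wide matrices.

\section{$\Gamma_s$ and the $G$-number}

\subsection{Few measurements}
A matching lower bound on $\hat\gamma_s$ shows how little is lost in Theorem \ref{main}.

\begin{Theorem}\label{ratio}
Let $m,n,p,s$ vary so that $sn/p\to0$ and $p/(mn)\to0$, and let $\A$ be Gaussian. For every $\varepsilon>0$, with probability tending to $1$,
\[
(1-\varepsilon)(\sqrt m+\sqrt n)\sqrt{\frac sp}\ \le\ \hat\gamma_s(\A)\ \le\ \Gamma_s(\A)\ \le\ (1+\varepsilon)\,\omega\sqrt{\frac sp}.
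\]
Hence $\Gamma_s(\A)/\hat\gamma_s(\A)\le\sqrt2+o(1)$ in probability. If moreover $m/n\to0$, the ratio tends to $1$ in probability.
\end{Theorem}
\noindent\textbf{Proof.} The assumptions imply $s/m\to0$, so $m$, $n$ and $p$ tend to infinity. The upper bound is Theorem \ref{main} with $\vartheta=\sqrt n$. In particular, $\gamma:=\hat\gamma_s(\A)\to0$ in probability.

Let $W:=\sum_{i\le s}e_ie_i^T\in\R^{m\times n}$, and choose $\bar y$ with $\|\A^*\bar y-W\|\le\gamma$. Then $\langle\bar y,\A W\rangle\ge s(1-\gamma)$. Since $\|\A W\|_2/\sqrt{sp}\to1$ in probability,
\begin{equation}\label{ylow}
\|\bar y\|_2\ge(1-o(1))\sqrt{s/p}.
\end{equation}
Let $H(y)$ be the lower right $(m-s)\times(n-s)$ block of $\A^*y$. Then $\|H(\bar y)\|\le\gamma$. By \eqref{ylow}, it remains to prove that, in probability,
\begin{equation}\label{Hlow}
\min_{\|y\|_2=1}\|H(y)\|\ge(1-o(1))(\sqrt m+\sqrt n).
\end{equation}

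Put $j:=\lceil\sqrt{mp/n}\,\rceil$, so that $j=o(m)$ and $p/j=o(n)$. Let $Q$ range over the $(m-s)\times(n-s)$ matrices with $j$ nonzero singular values, all equal to $1$. For unit vectors $y$, compare $\xi_{y,Q}:=\langle H(y),Q\rangle$ with $\eta_{y,Q}:=\langle H,Q\rangle+\sqrt j\langle g,y\rangle$, where $H$ and $g$ are independent and Gaussian. The variance of an increment of $\eta$ exceeds that of $\xi$ by
\[
2(1-\langle y,y'\rangle)(j-\langle Q,Q'\rangle),
\]
which is nonnegative and vanishes for $y=y'$. As $j\|H(y)\|\ge\max_Q\xi_{y,Q}$, Lemma \ref{gordon} gives
\[
\E\min_{\|y\|_2=1}\|H(y)\|\ \ge\ j^{-1}\E\|H\|_{j,*}-\sqrt{p/j}\ \ge\ \E\sigma_j(H)-o(\sqrt n).
\]
We have $\E\sigma_j(H)\ge(1-o(1))(\sqrt m+\sqrt n)$. To check this, we may assume that $m/n$ converges. If the limit is $0$, apply (G2). Otherwise apply the Marchenko--Pastur law \cite{MP}, which puts a positive fraction of the singular values in every neighborhood of the upper edge, while $j=o(m)$. The minimum in \eqref{Hlow} is a $1$-Lipschitz function of $\A$, so (G1) gives \eqref{Hlow}. The statements about the ratio follow from \eqref{omega}. \qed

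\subsection{Many measurements}
When $p$ is comparable to $mn$, a dimension count gives a comparison that needs no particular distribution.

\begin{Lemma}\label{dim}
Let $Z_1(\theta),\dots,Z_t(\theta)\in\R^{m\times n}$ be linearly independent and depend smoothly on a point $\theta$ of a $D$-dimensional manifold. Then Lebesgue almost every $\A$ has the following property. For all $\theta$, the dimension $d$ of $\Null(\A)\cap{\rm span}\{Z_i(\theta)\}$ satisfies $d(p-t+d)\le D$.
\end{Lemma}
\noindent\textbf{Proof.} Fix $d\le t$. Consider the triples $(\theta,K,\A)$ in which $K\subseteq\R^t$ is a $d$-dimensional subspace and $\A\big(\sum_ix_iZ_i(\theta)\big)=0$ for all $x\in K$. They form a smooth vector bundle whose base has dimension $D+d(t-d)$ and whose fibers have dimension $pmn-pd$. If $d(p-t+d)>D$, the total dimension is less than $pmn$. The image of the bundle under $(\theta,K,\A)\mapsto\A$ then has measure zero. \qed

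\begin{Theorem}\label{generic}
Let $p\ge m$, and let $d_0$ be the largest integer $d\ge0$ with $d(p-m+d)\le m(n-1)$. For almost every $\A$ and all $s$,
\[
\Gamma_s(\A)\le\sqrt{d_0}\,\hat\gamma_s(\A).
\]
In particular, if $p\ge m(n+1)/2$, then almost every $\A$ satisfies $\Gamma_s(\A)=\hat\gamma_s(\A)$ for all $s$, and is $s$-good if and only if $\Gamma_s(\A)<1/2$.
\end{Theorem}
\noindent\textbf{Proof.} The frames form a manifold of dimension $\binom m2+mn-\binom{m+1}2=m(n-1)$. By Lemma \ref{dim}, for almost every $\A$, every slice $A$ has a null space of dimension at most $d_0$. By the Kadec--Snobar theorem \cite{KS}, a $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$. Let $P$ be such a projection of $(\R^m,\|\cdot\|_1)$ onto $\Null(A)$. As $I-P$ vanishes on $\Null(A)$, we can write $I-P=B^TA$. Since $U\Diag(Pe_i)V^T\in\Null(\A)$,
\[
\|(I-B^TA)e_i\|_{s,1}=\|Pe_i\|_{s,1}\le\hat\gamma_s(\A)\|Pe_i\|_1\le\sqrt{d_0}\,\hat\gamma_s(\A).
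\]
If $p\ge m(n+1)/2$, then $2(p-m+2)>m(n-1)$, so $d_0\le1$. Proposition \ref{chain} then gives equality. \qed

\section{Where the barrier begins}

In SSR a single certificate must serve all coordinate vectors, and there are more of them than measurements. A frame has only $m$ atoms. We now show that the number of atoms is what matters, even when they are not orthogonal and are chosen with knowledge of $\A$.

\subsection{A deviation inequality for the nuclear norm}
Lemma \ref{frames} is not available for general atoms, and the next result replaces it. For $k=1$ it is the deviation inequality of Schechtman \cite{Sch}; see also \cite{LMPV}. The splitting into a parallel and an orthogonal part follows his argument. The additional ingredient for $k>1$ is that the square root of a Wishart matrix has a strongly log-concave law.

\begin{Theorem}\label{dev}
Let $G$ be a Gaussian $p\times\nu$ matrix, and let $1\le k\le\min\{p-1,\nu\}$. For $\bX\in\R^{\nu\times k}$ put $\xi(\bX):=\|G\bX\|_*-\E\|G\bX\|_*$. Then
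\begin{equation}\label{mgf}
\E\exp\big(\lambda[\xi(\bX+\Delta)-\xi(\bX)]\big)\le\exp\big(\lambda^2\|\Delta\|_F^2/2\big)
\end{equation}
for all $\bX,\Delta\in\R^{\nu\times k}$ and $\lambda\in\R$. Consequently, $\E\sup_{\bX\in T}|\xi(\bX)|\le Cw(T)$ for every bounded set $T\subset\R^{\nu\times k}$ containing $0$.
\end{Theorem}
\noindent\textbf{Proof.} By continuity we may assume that $\bX$ has rank $k$. Then $\bX_\theta:=\bX+\theta\Delta$ has rank $k$ for all but finitely many $\theta$. For such $\theta$, the matrix $G\bX_\theta$ has rank $k$ almost surely. Let $G\bX_\theta=YR$ be its polar decomposition, with $Y^TY=I$ and $R\succ0$. The derivative of $\|G\bX_\theta\|_*$ with respect to $\theta$ is $D_\theta:=\langle Y,G\Delta\rangle$, and
\[
\xi(\bX+\Delta)-\xi(\bX)=\int_0^1(D_\theta-\E D_\theta)\,d\theta.
\]
By Jensen's inequality, it suffices to prove the bound \eqref{mgf} for each $D_\theta-\E D_\theta$.

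Write $\Delta=\bX_\theta E+\Delta'$ with $E\in\R^{k\times k}$ and $\bX_\theta^T\Delta'=0$. Then
\[
D_\theta=\trace(RE)+\langle Y,G\Delta'\rangle.
\]
The matrix $G\Delta'$ is independent of $G\bX_\theta$. Given $G\bX_\theta$, the second term is therefore normal, with mean $0$ and variance $\|\Delta'\|_F^2$.

For the first term, put $\Sigma:=\bX_\theta^T\bX_\theta$. The matrix $S=R^2$ has the Wishart density, proportional to $(\det S)^{(p-k-1)/2}\exp(-\trace(\Sigma^{-1}S)/2)$. The derivative of $R\mapsto R^2$ is the operator $L_R:H\mapsto RH+HR$ on symmetric matrices. So the density of $R$ on the positive definite cone is proportional to
\[
(\det R)^{p-k-1}\,\det(L_R)\,\exp\big(-\|R\Sigma^{-1/2}\|_F^2/2\big).
\]
The operator $L_R$ is self-adjoint, positive definite and linear in $R$. Hence both determinant factors are log-concave in $R$.

Equip the symmetric matrices with the Euclidean norm $|R|:=\|R\Sigma^{-1/2}\|_F$. The Brascamp--Lieb inequality \cite{BL} shows that, under a probability density equal to $e^{-|R|^2/2}$ times a log-concave function, a linear functional of norm $a$ has variance at most $a^2$. The functional $\phi(R):=\trace(RE)$ has norm at most $\|\Sigma^{1/2}E\|_F=\|\bX_\theta E\|_F$. Multiplying the density by $e^{\lambda\phi}$ preserves its form. So the second derivative of $\lambda\mapsto\log\E e^{\lambda\phi(R)}$ is at most $\|\bX_\theta E\|_F^2$ everywhere, and
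\[
\E\exp\big(\lambda[\phi(R)-\E\phi(R)]\big)\le\exp\big(\lambda^2\|\bX_\theta E\|_F^2/2\big).
\]
Since $\|\bX_\theta E\|_F^2+\|\Delta'\|_F^2=\|\Delta\|_F^2$, this proves \eqref{mgf}. The last statement follows from (G3). \qed

\subsection{The transition at $t=p$}

\begin{Theorem}\label{transition}
{\rm(i)} Let $\A$ be Gaussian and $1\le t<p$. With probability at least $1-e^{-n}$,
\[
\Lambda_s^t(\A)\le C\sqrt{\frac{sn}{p-t}}\qquad\text{for all }s.
\]

{\rm(ii)} Let $t$ be a multiple of $n$ with $p<t\le mn$. For every $\A$ and all $s$,
\[
\Lambda_s^t(\A)\ge\sqrt{1-\frac pt}\ \min\Big\{1,\ s\sqrt{\frac nt}\Big\}.
\]
\end{Theorem}
\noindent\textbf{Proof.} (i) As $\Lambda_s^t\le1$, we may assume that $p-t\ge8n$. Put
\[
k:=\min\{mn,\lfloor2np/(p-t)\rfloor\},
\]
so that $1\le k\le p/4$. The span $F$ of any $t$ atoms has a basis consisting of $t'\le t$ atoms. Such bases are parametrized by an open subset of a product of spheres, of dimension at most $2nt$. We apply Lemma \ref{dim} for each $t'$. Almost surely, for every such $F$, the space $K:=F\cap\Null(\A)$ satisfies $(p-t)\dim K\le2nt$, and hence $\dim K\le k$.

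Let $T\subset\R^{mn\times k}$ be the convex hull of the matrices $zc^T$, where $z\in\R^{mn}$ is an atom and $c\in\R^k$ is a unit vector. It is the unit ball of a norm $\|\cdot\|_T$, and it lies in the Frobenius unit ball. Since $1-a_1a_2a_3\le\sum_i(1-a_i)$ for $a_i\in[-1,1]$, the Sudakov--Fernique inequality gives $w(T)\le\sqrt m+\sqrt n+\sqrt k$. We use Theorem \ref{dev} with $G=\A$. The quantity $\sup_T|\xi|$ is a $1$-Lipschitz function of $\A$, so with probability at least $1-e^{-n}$,
\[
\sup_{\bX\in T}|\xi(\bX)|\le C(\sqrt n+\sqrt k).
\]
By (G2), the expectation subtracted in $\xi(\bX)$ is at least $(\sqrt p-\sqrt k)\|\bX\|_*\ge\frac12\sqrt p\,\|\bX\|_*$. On the event above we therefore have
\begin{equation}\label{tensor}
\A\bX=0\ \Longrightarrow\ \|\bX\|_*\le\varepsilon\|\bX\|_T,\qquad\text{where }\varepsilon:=C\sqrt{\frac n{p-t}}.
\end{equation}

Now fix atoms $Z_1,\dots,Z_t$, with $F$ and $K$ as above. Let $Q\in\R^{mn\times k}$ consist of an orthonormal basis of $K$ followed by zero columns. On the matrices $\bX$ with all columns in $K$, \eqref{tensor} gives $\langle Q,\bX\rangle\le\varepsilon\|\bX\|_T$. By the Hahn--Banach theorem, this functional extends to a functional $\langle\tilde Q,\cdot\rangle$ on $\R^{mn\times k}$ with the same bound. This means that $\tilde Q^Tx=Q^Tx$ for $x\in K$, and that $\|\tilde Q^Tz\|_2\le\varepsilon$ for every atom $z$.

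Thus $P:=Q\tilde Q^T$ is the identity on $K$ and maps each atom to a matrix of Frobenius norm at most $\varepsilon$. Since $I-P$ vanishes on $F\cap\Null(\A)$, there is $\B$ with $I-P=\B^*\A$ on $F$. Then $\|Z_i-\B^*\A Z_i\|_{s,*}=\|PZ_i\|_{s,*}\le\sqrt s\,\varepsilon$ for all $i$.

(ii) We adapt the rank argument behind the barrier in \cite{JN}. Let $t=\ell n$, and take as atoms the matrix units $E_{ab}$ with $a\le\ell$. Given $\B$, let $\mathcal T$ send a matrix $X$ supported on the first $\ell$ rows to the first $\ell$ rows of $X-\B^*\A X$. This operator on $\R^{\ell\times n}$ is the identity on a subspace of dimension at least $t-p$. Hence $\sum_{a,b}\|\mathcal TE_{ab}\|_F^2\ge t-p$, and some $\mathcal TE_{ab}$ has Frobenius norm at least $\sqrt{1-p/t}$. Apply \eqref{elem} to its $\ell$ singular values. As deleting rows does not increase $\|\cdot\|_{s,*}$, the bound follows. \qed

\medskip
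Fix $\varepsilon\in(0,1)$, and let $2n/\varepsilon\le p\le mn/2$. Up to constants depending on $\varepsilon$, a Gaussian transformation has $\Lambda_s^t\lesssim\sqrt{sn/p}$ for $t\le(1-\varepsilon)p$. In contrast, every transformation has $\Lambda_s^t\gtrsim\min\{1,s\sqrt{n/p}\}$ for $t\ge(1+\varepsilon)p$. So the dependence on the rank changes from $\sqrt s$ to $s$ as $t$ passes $p$.

In particular, the barrier does hold for a single global certificate. Condition (17) of \cite{JKN} with $\gamma<1$ implies $\Lambda_s^t<1/2$ for all $t$. If $n\le p\le mn/2$, we can take $t=n\lceil2p/n\rceil\in[2p,3p]$ in (ii). It follows that this condition, and each of its tractable strengthenings, requires $p>\frac89s^2n$.

\section{$\Gamma_s$ and RIP}

The restricted isometry constant $\delta_k$ of $\A$ is the least $\delta$ such that $\big|\|\A X\|_2^2-1\big|\le\delta$ for all $X$ of rank at most $k$ with $\|X\|_F=1$. We show that the order $\sqrt k$ in \cite[Theorem 6.2]{KTX} is best possible under RIP, even with the optimal order of measurements. Thus Theorem \ref{main} cannot be deduced from a bound on $\delta_k$.

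\begin{Theorem}\label{rip}
For every $\delta\in(0,1)$ there is an integer $L$ with the following property. Whenever $k\ge1$ and $2Lk\le m\le n$, there is a transformation $\A$ with $p\le2Lkn$ and $\delta_k\le\delta$ such that $\Gamma_s(\A)\ge1/2$ for all $s\ge\sqrt{Lk}$.
\end{Theorem}
\noindent\textbf{Proof.} Let $L\ge2$ and $q:=Lk$. Put $d(X):=(X_{11},\dots,X_{2q,2q})^T$, and let $X^\circ$ be $X$ with these $2q$ entries set to zero. With Gaussian matrices $G_1\in\R^{q\times2q}$ and $G_2\in\R^{qn\times mn}$, define
\[
\A X:=\big(q^{-1/2}G_1d(X),\ (qn)^{-1/2}G_2X^\circ\big).
\]
Let $T_1$ and $T_2$ be the sets of all $d(X)$ and all $X^\circ$, where $X$ has rank at most $k$ and $\|X\|_F\le1$. Such $X$ satisfy $\|X\|_*\le\sqrt k$. Orthogonal projections do not increase $w(\cdot)$, so $w(T_2)\le2\sqrt{kn}$. Every $x\in T_1$ has $\|x\|_1\le\sqrt k$ and $\|x\|_2\le1$. Truncating the entries of a Gaussian vector $g$ at the level $L^{1/4}$, we obtain
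\[
w(T_1)\le L^{1/4}\sqrt k+\Big(2q\,\E\big(|g_1|-L^{1/4}\big)_+^2\Big)^{1/2}.
\]
Hence $w(T_1)/\sqrt q$ and $w(T_2)/\sqrt{qn}$ tend to $0$ as $L\to\infty$, uniformly in $k$, $m$ and $n$.

We apply Theorem \ref{dev} with one column, and recall that $\sqrt\ell-1\le\E\|g\|_2\le\sqrt\ell$ for Gaussian $g\in\R^\ell$. For $L$ large enough in terms of $\delta$, there are realizations in which the two blocks of $\A$ preserve Euclidean norms on $T_1$ and $T_2$ up to an additive error $\delta/6$. Since $\|d(X)\|_2^2+\|X^\circ\|_F^2=\|X\|_F^2$, we get $\big|\|\A X\|_2-1\big|\le\delta/3$ for all $X$ of rank at most $k$ with $\|X\|_F=1$. Thus $\delta_k\le\delta$.

Let $A$ be the slice at the coordinate frame. Its first $2q$ columns have rank at most $q$. For every $B$, the leading $2q\times2q$ block of $I-B^TA$ is therefore the identity on a subspace of dimension at least $q$. So one of its columns has Euclidean norm at least $2^{-1/2}$. By \eqref{elem},
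\[
\Gamma_s(\A)\ge2^{-1/2}\min\{1,s/\sqrt{2q}\,\},
\]
which is at least $1/2$ for $s\ge\sqrt q$. \qed

\section{Conclusion}

The square-root barrier of the Juditsky--Nemirovski condition does not carry over to the bound $\Gamma_s$ in LMR. For Gaussian transformations, the condition $\Gamma_s<1/2$ holds with the optimal order of measurements. The bound is asymptotically exact for wide matrices in the range $sn\ll p\ll mn$, and it is exact for almost every transformation with $p\ge m(n+1)/2$. The barrier returns when one certificate must serve more atoms than there are measurements, or when only RIP is assumed. We do not know whether $\Gamma_s/\hat\gamma_s$ also tends to $1$ for square matrices in the range of Theorem \ref{ratio}, where our bound is $\sqrt2$.

\end{document}
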